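\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\BID}{\mathrm{BID}}
\newcommand{\tfix}{\tau_{\mathrm{fix}}}
\newcommand{\tshuf}{\tau_{\mathrm{shuf}}}
\newcommand{\tobl}{\tau_{\mathrm{obl}}}
\newcommand{\Net}{\mathcal N}
\newcommand{\F}{\mathbb F}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Instance Complexity of Shortest Paths\\ in Directed Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the instance complexity of the shortest $st$-path problem on
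directed simple graphs with positive weights. This is the least expected
number of degree and adjacency queries that a universally correct
algorithm can spend on a given input. Whether it can be estimated
efficiently depends on how the adjacency lists are ordered. When the lists
are randomly ordered and vertex identifiers are fixed, we show that on
every graph it equals, up to absolute constants, an explicit length-bounded
maximum flow that can be approximated in polynomial time. The same formula
holds with random identifiers if the weights are distinct and all in- and
outdegrees are at most $n/2$. When the order is part of the input, no
efficiently computable characterization exists unless
$\mathrm P=\mathrm{NP}$: it is NP-hard to distinguish inputs on which
bidirectional Dijkstra is within a factor $6$ of optimal from inputs on
which it loses a factor $n^{1/60}$. This settles the directed version of a
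characterization problem posed by Po\v{z}ar.

We also prove that in the order-oblivious model every correct algorithm has
instance-optimality ratio $\Omega(m/n)$ on directed simple graphs with $n$
vertices and at most $m$ arcs, at every density. This tight bound was known
for $m=O(n^{3/2})$. Finally, we show that adding uniform vertex sampling to
the local-discovery model, without revealing $n$, raises the best ratio on
directed simple graphs from a constant to $\Omega(n)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the shortest $st$-path problem we are given query access to a graph with
positive weights and must determine the distance from $s$ to $t$. The
\emph{instance complexity} of an input is the least expected number of
queries spent on it by any algorithm that is correct on all inputs. Such an
algorithm may be designed with this one input in mind, but it has to check
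its answer. An algorithm is instance optimal~\cite{FLN} if its cost is
always within a constant factor of the instance complexity.

Haeupler, Hlad\'{\i}k, Rozho\v{n}, Tarjan, and T\v{e}tek~\cite{HHRTT} proved
that bidirectional Dijkstra (BID) is instance optimal on multigraphs. There
the instance complexity is easy to estimate: run BID and count its queries.
On simple graphs this can fail, because degrees may reveal that an arc is
absent although neither list that would contain it has been read. Bertram,
Jensen, Thorup, Wang, and Yan~\cite{BJTWY} showed that on directed simple
graphs with $n$ vertices and $m$ arcs, BID loses a factor
$\Theta(\lceil m/n\rceil)$ in the worst case.

A worst-case ratio does not identify the inputs on which the loss occurs.
Po\v{z}ar~\cite{Pozar} gave several sufficient conditions, in terms of the
edges that BID explores, for a constant ratio on undirected simple graphs.
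In Section~5 of that paper he asks whether the ratio on individual inputs
has an efficiently computable characterization up to constant factors, and
he proposes extending such criteria to directed graphs. We answer the
characterization question for directed graphs. The answer is positive when
the adjacency lists are randomly ordered and the identifiers are fixed.
Unless $\mathrm P=\mathrm{NP}$, it is negative when the order is fixed too.

\paragraph{Fixed and random representations.}
A graph is stored by choosing vertex identifiers and an order for each
adjacency list. In the \emph{order-dependent} model the competitor may be
tailored to both choices, and we write $\tfix$ for the instance complexity.
In the \emph{order-oblivious} model of~\cite{BJTWY} both choices are random,
and we write $\tobl$. Between them lies the \emph{shuffled-list} model, with
complexity $\tshuf$, in which the identifiers are fixed and the lists are
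randomly ordered. It describes networks whose vertices have stable names
while their neighborhoods are stored as unordered sets.

\paragraph{Scope.}
All our results concern directed simple graphs with strictly positive
weights, with degree queries and with access to both incoming and outgoing
lists. Competitors may be randomized and may err with probability $0.1$. We
make no claim about competitors that are promised an undirected input.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{A flow formula for shuffled lists.}
We associate with each graph $G$ a network on $5n$ nodes. Let $\Phi(G)$ be
its maximum flow along paths shorter than $d(s,t)$. For every $G$,
\[
  \tfrac4{25}\,\Phi(G)\le\tshuf(G)\le3\,\Phi(G)
\]
(Theorem~\ref{thm:flow}). For rational weights, a constant-factor estimate
of $\Phi(G)$, and a correct algorithm that spends $O(\Phi(G))$ queries on
$G$, can be computed from $G$ in polynomial time. If the weights are
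distinct and all in- and outdegrees are at most $n/2$, then also
$\tobl(G)=\Theta(\Phi(G))$ (Corollary~\ref{cor:oblivious}).

\item \textbf{Polynomial-factor hardness for fixed orders.}
In the order-dependent model it is NP-hard to distinguish inputs on which
the ratio of BID is at most $6$ from inputs on which it is at least
$n^{1/60}$ (Theorem~\ref{thm:hardness}). So unless
$\mathrm P=\mathrm{NP}$, every polynomial-time testable condition that
guarantees a ratio below $n^{1/60}$ misses some inputs with ratio at
most~$6$.

\item \textbf{The optimal order-oblivious ratio at every density.}
In the order-oblivious model every correct algorithm has worst-case ratio
$\Omega(\lceil m/n\rceil)$ on graphs with at most $m$ arcs, and
$\Omega(\lceil\Delta^2/n\rceil)$ on graphs with degrees at most $\Delta$,
throughout the ranges of $m$ and $\Delta$ (Theorem~\ref{thm:dense}). Both
bounds match the known upper bounds for BID.

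\item \textbf{Vertex sampling destroys instance optimality.}
Po\v{z}ar~\cite[Section~4.1]{Pozar} proved that BID has ratio at most $30$
when $n$ is hidden and vertices can be reached only by following arcs. He
left open what happens if uniform vertex samples are also available. On
directed simple graphs every correct algorithm then has worst-case ratio
$\Omega(n)$ (Corollary~\ref{cor:sampling}).
\end{enumerate}

\paragraph{Relation to earlier work.}
For directed simple graphs, Bertram et al.~\cite{BJTWY} bound the ratio of
BID by $O(\lceil m/n\rceil)$ and $O(\lceil\Delta^2/n\rceil)$ (their
Theorems~8.1 and~8.2). They prove matching lower bounds for all algorithms
in the order-dependent model (Theorems~5.1 and~5.2). In the order-oblivious
model their lower bound for all algorithms requires $m=O(n^{3/2})$
(Theorem~6.1), which left room for an algorithm with a better ratio than BID
on dense graphs. Our third result rules this out. The idea of a competitor
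that reads all degrees in order to exclude shortcuts is theirs.

The use of degree-preserving switches for these lower bounds comes
from~\cite{HHRTT} and was adapted to simple graphs in~\cite{BJTWY,Pozar}.
Our network encodes switches along alternating walks of any length, in the
classical style of Gale and Ryser~\cite{Gale,Ryser}. For general query
problems, the randomized cost of verifying one input is known to be governed
by a fractional covering program over all modifications that change the
answer~\cite{AaronsonCert,GSS}. Our contribution is to show that for shortest
paths this program reduces to a length-bounded flow~\cite{Baier} when the
lists are shuffled, and is intractable when they are fixed. The hardness
proof passes through the minimum-label path problem~\cite{HMS}. We need a
symmetric gap version of that problem only as a tool, and we prove it
directly, using polynomial fingerprints and the Johnson bound. The lower
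bound in Theorem~\ref{thm:dense} follows Aaronson's relational adversary
method~\cite{AaronsonLocal}.

Section~\ref{sec:prelim} fixes the models. Sections~\ref{sec:flow}
and~\ref{sec:hardness} treat shuffled and fixed lists, and
Section~\ref{sec:dense} gives the lower bounds for all algorithms. Deferred
proofs appear in the appendices.

\section{Preliminaries}
\label{sec:prelim}

A \emph{graph} $G=(V,E)$ is directed and has vertex set $\{1,\ldots,n\}$,
weights $\ell:E\to\mathbb R_{>0}$, and distinct terminals $s,t$. It has no
loops or parallel arcs, but it may contain both $uv$ and $vu$. We write $d$
for its distance function and $\mu=d(s,t)\in(0,\infty]$.

Each vertex $v$ has an out-list $v^+$ and an in-list $v^-$. An \emph{entry}
of a list consists of the other endpoint and the weight of an arc. The
length of a list $L$ is $\deg L$, and $\Delta$ is the largest length. An
\emph{input} is a graph together with an order for each list. An algorithm
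is given $n,s,t$. At unit cost it may ask for the length of any list, or for
its $i$th entry, which is null if $i$ exceeds the length.

\begin{definition}[Good algorithms and instance complexity]
A randomized algorithm $A$ is \emph{good} if on every input it returns
$d(s,t)$ with probability at least $0.9$. Let $T_A(I)$ be its expected number
of queries on input $I$. With infima taken over good algorithms, put
\[
 \tfix(I)=\inf_A T_A(I),\qquad
 \tshuf(G)=\inf_A\mathbb E\,T_A(I_{\rm shuf}),\qquad
 \tobl(G)=\inf_A\mathbb E\,T_A(I_{\rm obl}).
\]
Here $I_{\rm shuf}$ is obtained from $G$ by ordering the lists independently
and uniformly, and $I_{\rm obl}$ by also permuting the nonterminal
identifiers uniformly.
\end{definition}

An algorithm can permute the identifiers itself before running $A$. The
resulting algorithm is good, and its cost on $I_{\rm shuf}$ is the cost of
$A$ on $I_{\rm obl}$. In particular, $\tshuf(G)\le\tobl(G)$.

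\paragraph{Bidirectional Dijkstra.}
BID denotes the corrected algorithm of~\cite[Algorithm~2]{HHRTT}. It
alternates single arc relaxations of a forward search from $s$ and a backward
search from $t$. It stops when one search is exhausted, or when the distances
of the vertices last closed by the two searches add up to at least the best
path length found. Let $E_s,E_t$ be the arc sets explored by the two
searches, let $S=|E_s|+|E_t|$, and let
$\rho_{\BID}(I)=T_{\BID}(I)/\tfix(I)$. We use two known facts
(see~\cite[Section~5]{HHRTT} and~\cite[Sections~3 and~4]{Pozar}).
\begin{itemize}
\item[(B1)] $\bigl||E_s|-|E_t|\bigr|\le1$ and $S\le T_{\BID}(I)\le2S+2$.
\item[(B2)] If $ux\in E_s$ and $yv\in E_t$, then $d(s,u)+d(v,t)<\mu$.
\end{itemize}

All our query lower bounds use the following standard observation.

\begin{lemma}[Coupling]
\label{lem:coupling}
Let $(I,I')$ be a random pair of inputs that have the same $n,s,t$ and always
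have different $st$-distances. Run a good algorithm on both with the same
coins. With probability at least $4/5$, the two runs reach a common query
that receives different answers.
\end{lemma}
\begin{proof}
If there is no such query, the outputs agree and one of them is wrong. Each
output is wrong with probability at most $0.1$.
\end{proof}

\section{Instance Complexity with Shuffled Lists}
\label{sec:flow}

Suppose that a new arc $uv$ is to be hidden in $G$. To preserve the outdegree
of $u$, we delete an arc $ux$. To restore the indegree of $x$, we insert a
missing arc $yx$. We then delete another arc leaving $y$, and so on. This
process either closes up at $v$ or ends by changing a degree. The next
definition turns these modifications into paths.

\subsection{The switching network}

\begin{definition}[Switching network]
\label{def:network}
The network $\Net(G)$ has a node for each vertex of $G$, a \emph{list node}
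$L$ for each of the $2n$ lists, and a \emph{degree node} $L^\circ$ for each
list. Its arcs are:
\begin{itemize}
\item[(N1)] every arc $uv\in E$, with length $\ell(uv)$;
\item[(N2)] $v\to v^+$ and $v^-\to v$ for every vertex $v$;
\item[(N3)] for all distinct vertices $u,v$, the arc $u^+\to v^-$ if
$uv\in E$, and the arc $v^-\to u^+$ if $uv\notin E$;
\item[(N4)] $L\to L^\circ$, $L^\circ\to L$, and $L^\circ\to K^\circ$ for all
distinct lists $L,K$.
\end{itemize}
Arcs of types (N2)--(N4) have length zero. List and degree nodes are called
\emph{checkpoints}, and they have capacities $c(L)=\deg L+1$ and
$c(L^\circ)=1$. A \emph{short path} is a simple $st$-path in $\Net(G)$ of
length less than $\mu$. We define $\Phi(G)$ as the largest total flow that
can be assigned to short paths so that each checkpoint $z$ carries at
most~$c(z)$.
\end{definition}

Every short path contains a checkpoint, so $\Phi(G)$ is finite. The path
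$s,s^+,(s^+)^\circ,(t^-)^\circ,t^-,t$ shows that $\Phi(G)\ge1$. A
\emph{cover} assigns numbers $p(z)\ge0$ to the checkpoints so that their sum
$p(P)$ along every short path $P$ is at least $1$. Its \emph{cost} is
$\sum_z c(z)p(z)$. By linear programming duality, $\Phi(G)$ is the minimum
cost of a cover. Note that every $st$-walk of length less than $\mu$ contains
a short path.

\begin{theorem}[Flow characterization]
\label{thm:flow}
Every directed simple graph $G$ with positive weights and distinct terminals
satisfies
\[
 \boxed{\quad\frac4{25}\,\Phi(G)\le\tshuf(G)\le3\,\Phi(G).\quad}
\]
\end{theorem}

Two lemmas translate between short paths and modified graphs. In both, $G'$
has the same vertices and terminals as $G$, and lists are compared as
unordered sets of entries.

\begin{lemma}[From paths to graphs]
\label{lem:path-to-graph}
For every short path $P$ there is a graph $G'$ with $d_{G'}(s,t)<\mu$ such
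that, for each list $L$ that differs between $G$ and $G'$, either
\begin{enumerate}
\item[(a)] $L^\circ$ lies on $P$, or
\item[(b)] $L$ lies on $P$ and is changed by replacing exactly one entry.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove the claim for some short path all of whose checkpoints
lie on $P$. We may therefore assume that $P$ has the fewest (N1) arcs among
these paths. An \emph{excursion} is a subpath $u,u^+,\ldots,v^-,v$ between two
vertices whose inner nodes are all checkpoints. Since $P$ is simple,
$u\ne v$. Whenever $uv\in E$, we replace the excursion by $u,u^+,v^-,v$. This
preserves the minimality of $P$.

Construct $G'$ as follows. First delete the arc $ab$ for each step
$a^+\to b^-$ of $P$. Then insert the arc $ab$ for each step $b^-\to a^+$, and
insert $uv$ for each excursion from $u$ to $v$. All inserted arcs receive a
small weight $\varepsilon>0$.

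Only lists on $P$ are affected. Consider an out-list $a^+$ on $P$. Its
predecessor is $a$, an in-list, or its own degree node. It gains one entry in
the first two cases and none in the third. Its successor is an in-list or its
own degree node, and it loses one entry or none, accordingly. In-lists behave
symmetrically. Hence every changed list satisfies (a) or (b). Moreover, no
two inserted arcs have the same tail, none is a loop, and each was either
absent from $G$ or deleted first. So $G'$ is simple.

No (N1) arc of $P$ has been deleted. Indeed, suppose that $P$ uses both
$a\to b$ and $a^+\to b^-$. If $a\to b$ comes first, replace the part of $P$
from $a$ to $a^+$ by the arc $a\to a^+$. Otherwise replace the part from $b^-$
to $b$ by the arc $b^-\to b$. In both cases we obtain a short path with fewer
(N1) arcs and no new checkpoints, a contradiction.

The (N1) arcs of $P$ and the arcs inserted for its excursions thus form an
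$st$-path in $G'$. Its length exceeds that of $P$ by at most $n\varepsilon$,
so it is less than $\mu$ when $\varepsilon$ is small.
\end{proof}

Given $G'$, call a list node $L$ \emph{dirty} if the list differs between $G$
and $G'$, and call $L^\circ$ dirty if the length of the list differs.

\begin{lemma}[From graphs to paths]
\label{lem:graph-to-path}
If $d_{G'}(s,t)<\mu$, then $\Net(G)$ has a short path all of whose checkpoints
are dirty.
\end{lemma}
\begin{proof}
Let $E'$ be the arc set of $G'$. Let $H$ be the subgraph of $\Net(G)$ formed
by the arcs $a^+\to b^-$ with $ab\in E\setminus E'$ and the arcs $b^-\to a^+$
with $ab\in E'\setminus E$. Every endpoint of these arcs is dirty. If a node
$L$ has different in- and outdegrees in $H$, then $L^\circ$ is dirty. Decompose
the arcs of $H$ into cycles and into paths joining two such unbalanced nodes.

Take a shortest $st$-path of $G'$, and let $uv$ be one of its arcs that does
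not occur in $G$ with the same weight. Then $u^+$ and $v^-$ are dirty. We
claim that a walk of dirty checkpoints leads from $u^+$ to $v^-$. If
$uv\in E$, use the arc $u^+\to v^-$. Otherwise $H$ contains $v^-\to u^+$. If
this arc lies on a cycle of the decomposition, use the rest of that cycle. If
it lies on a path from $K$ to $L$, follow the path from $u^+$ to $L$, continue
through $L^\circ,K^\circ,K$, and then follow the path to $v^-$.

Replacing each such arc $uv$ by its zero-length detour gives an $st$-walk of
length at most $d_{G'}(s,t)$. This walk contains the required short path.
\end{proof}

The random order enters only through the next estimate.

\begin{lemma}[Finding one entry]
\label{lem:entry}
Run any algorithm on $I_{\rm shuf}$, and let $Q_L$ be its expected number of
queries to the list $L$. It reads any specified entry of $L$ with probability
at most $4Q_L/(\deg L+1)$.
\end{lemma}
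\begin{proof}
See Appendix~\ref{app:entry}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Lower bound.}
Let $A$ be good, and let $Q=\sum_LQ_L$ be its expected cost on
$I_{\rm shuf}$. Given a short path $P$, take $G'$ from
Lemma~\ref{lem:path-to-graph}. Order its unchanged lists as in
$I_{\rm shuf}$. In a list of type (b), put the new entry in the position of
the old one. Order the remaining lists arbitrarily.

The two inputs answer a query differently only if it concerns a list $L$ with
$L^\circ\in P$, or if it reads the replaced entry of a list of type (b).
Lemmas~\ref{lem:coupling} and~\ref{lem:entry} give
\[
 \sum_{L\in P}\frac{4Q_L}{\deg L+1}+\sum_{L^\circ\in P}Q_L\ge\frac45 .
\]
Thus $p(L)=5Q_L/(\deg L+1)$ and $p(L^\circ)=5Q_L/4$ define a cover. Its cost
is $25Q/4$, so $Q\ge4\Phi(G)/25$.

\emph{Upper bound.}
Given a cover $p$, consider the following algorithm on an input with $n$
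vertices and terminals $s,t$. Select each checkpoint $z$ independently with
probability $\min\{1,3p(z)\}$. For each selected $L^\circ$, query the length
of $L$. For each selected $L$, query its length and all its entries. If
everything agrees with $G$, return $\mu$. Otherwise, and on inputs with other
values of $n,s,t$, run BID. For every ordering of $G$, the expected number of
queries is at most three times the cost of $p$.

It remains to show that the algorithm is good. Let $G'$ be the actual graph.
If $\mu<\infty$, fix a shortest $st$-path of $G$. Replacing any one of its
arcs $uv$ by $u,u^+,v^-,v$ gives a short path. Hence
$p(u^+)+p(v^-)\ge1$, and one of these two lists is always selected. So whenever
the test passes, the fixed path is present in $G'$ with the same weights, and
$d_{G'}(s,t)\le\mu$. An error therefore requires $d_{G'}(s,t)<\mu$. In that
case let $P$ be given by Lemma~\ref{lem:graph-to-path}. The test passes only if
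no checkpoint of $P$ is selected, which has probability at most
$e^{-3p(P)}\le e^{-3}<0.1$.
\end{proof}

\begin{proposition}[Computing a cover]
\label{prop:compute}
Given a graph $G$ with rational weights, a cover of cost at most $4\Phi(G)$ can
be computed in polynomial time. Its cost is within a constant factor of
$\tshuf(G)$, and it specifies a good algorithm that makes $O(\tshuf(G))$
expected queries on every ordering of $G$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:compute}.
\end{proof}

\subsection{Random vertex identifiers}

A single family of short paths gives a directed counterpart of Po\v{z}ar's
reservoir bound~\cite[Section~4.2]{Pozar}. The role of vertices of degree close
to $n$ was already identified in~\cite[Theorem~8.3]{BJTWY}.

\begin{lemma}[Directed reservoir bound]
\label{lem:reservoir}
For every execution of BID on $G$ in which $E_s$ and $E_t$ are nonempty,
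\[
 \frac1{\Phi(G)}\le\frac1{|E_s|}+\frac1{|E_t|}+\frac1{n-\Delta}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reservoir}.
\end{proof}

When the weights are distinct, one entry of a list identifies its owner.
Together with Lemma~\ref{lem:reservoir}, this transfers the flow formula to the
order-oblivious model.

\begin{corollary}[Order-oblivious characterization]
\label{cor:oblivious}
If the weights of $G$ are pairwise distinct, then
\[
 \tfrac4{25}\,\Phi(G)\le\tobl(G)\le3\,\Phi(G)+2n .
\]
If in addition $\Delta\le n/2$, then $\tobl(G)\le20\,\Phi(G)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:oblivious}.
\end{proof}

\section{Instance Complexity with Fixed Lists}
\label{sec:hardness}

In the switching network, two excursions that share a checkpoint can be merged
into one. The merged excursion inserts or reweights the arc from the start of
the first to the end of the second. With fixed lists, a competitor can prevent
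this at the cost of one query, by checking that this very arc is present and
heavy. A hidden path may then need many new arcs, and a single alternating
cycle may serve several of them. This sharing makes the instance complexity
hard to estimate.

\begin{theorem}[Hardness of recognizing instance optimality]
\label{thm:hardness}
Given an input $I$ consisting of a directed simple graph with $n$ vertices,
weights in $\{1,n\}$, and fixed list orders, it is NP-hard to distinguish
between
\[
 \boxed{\quad\rho_{\BID}(I)\le6\qquad\text{and}\qquad
 \rho_{\BID}(I)\ge n^{1/60}.\quad}
\]
It is also NP-hard to compute a number between $\tfix(I)$ and
$n^{1/60}\,\tfix(I)$.
\end{theorem}

\subsection{Labelled paths}

We reduce from \textsc{Exact Cover}~\cite{Karp}: given subsets
$J_1,\ldots,J_k$ of a set $J$, decide whether some of them partition $J$. After
adding empty sets, we may assume that $k$ is even and sufficiently large, and
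that $J\subseteq\{0,\ldots,k-1\}$. Fix a prime $q$ and an integer $W$ with
\[
 2k^{120}\le q\le4k^{120},\qquad W=k^{159}/2 .
\]
We have not optimized the exponents.

\begin{lemma}[Label gap]
\label{lem:gap}
In time polynomial in $k$ one can construct an acyclic digraph $D$ with
terminals $s_D,t_D$ and $O(kq^5)$ vertices, in which every arc has one label
from a set $\Lambda$, such that the following hold.
\begin{enumerate}
\item[(i)] $|\Lambda|=kq^2$, each label occurs on exactly $\kappa=4q^3$ arcs,
and at least $q$ arcs enter $t_D$.
\item[(ii)] If an exact cover exists, then $D$ has $q$ paths from $s_D$ to
$t_D$ whose label sets are pairwise disjoint.
\item[(iii)] If no exact cover exists, then every path from $s_D$ to $t_D$
carries more than $W$ distinct labels.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\subsection{Encoding labels by degrees}

Put $N=|\Lambda|\kappa^4W^2$ and $Z=WN$. An \emph{index} is an arc of $D$, a
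label, or the special symbol $0$. For each index $i$ we create four groups of
vertices $U_i,V_i,X_i,Y_i$ with the following sizes.
\[
\begin{array}{l|ccc}
 \text{index }i & |U_i|=|V_i| & |X_i|=|Y_i| & |U_i||X_i|=|Y_i||V_i|\\ \hline
 \text{arc of }D & \kappa W & N/\kappa & Z\\
 \text{label} & W & N & Z\\
 0 & qW & N & qZ
\end{array}
\]
Vertices in the groups $U_i,Y_i$ are \emph{tails}, and those in $V_i,X_i$ are
\emph{heads}. Vertices in $U_i,V_i$ are also called \emph{ports}.

We arrange all tails and heads in a linear order made of consecutive
\emph{blocks}. The lowest block is $V_0<Y_0<X_0<U_0$. It is followed by one
block for each label. If $e_1,\ldots,e_\kappa$ are the arcs with label
$\lambda$, then block $\lambda$ is
\[
 V_\lambda<Y_\lambda<
 \underbrace{X_{e_1}<U_{e_1}<V_{e_1}<Y_{e_1}}_{e_1}<\cdots<
 \underbrace{X_{e_\kappa}<U_{e_\kappa}<V_{e_\kappa}<Y_{e_\kappa}}_{e_\kappa}
 <X_\lambda<U_\lambda .
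\]

The graph $G$ consists of these vertices, the vertices of $D$, and a new
vertex $s$. We set $t=t_D$ and let $n$ be the total number of vertices. The
arcs of $G$ are the following.
\begin{itemize}
\item \emph{Light arcs}, of weight $1$: all arcs from $s$ to $U_0$ and from
$V_0$ to $s_D$, and, for each arc $e=ab$ of $D$, all arcs from $a$ to $U_e$ and
from $V_e$ to $b$.
\item \emph{Heavy arcs}, of weight $n$: the arc $st$, and an arc from a tail
$a$ to a head $b$ whenever $b<a$ or both are ports, \emph{except} when
$(a,b)\in U_i\times V_i$ for some index $i$.
\end{itemize}
The arcs of $D$ themselves are not included. The graph $G$ is simple. Every arc
leaving $U_0$ is heavy, so $\mu=n$. Let $I$ be $G$ with arbitrary list orders.

The number $\Pi$ of ports is at most $6|\Lambda|\kappa^2W$, and the groups
$X_i,Y_i$ contain $(4|\Lambda|+2)N$ vertices in total. Therefore
\begin{equation}
\label{eq:sizes}
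 \Pi=o(N),\qquad \Pi^2=O(n),\qquad
 n=\Theta(|\Lambda|N)=\Theta(k^{2240}),\qquad
 \frac{qZ}{n}=\Theta(k^{38}).
\end{equation}
In particular, $I$ can be constructed in polynomial time.

\begin{lemma}[The cost of BID]
\label{lem:bid-cost}
Whether or not an exact cover exists, $qZ\le T_{\BID}(I)\le(4+o(1))\,qZ$.
\end{lemma}
\begin{proof}
The vertices of $U_0$ are at distance $1$ from $s$, and at least $qZ$ arcs leave
them. For each arc $e$ of $D$ entering $t_D$, the vertices of $V_e$ are at
distance $1$ from $t$ in the backward search, and at least $Z$ arcs enter them.
There are at least $q$ such arcs $e$. Since $\mu>2$, BID cannot stop before one
search has scanned all its vertices at distance $1$. Hence $S\ge qZ$.

Only $s$ and the vertices of $U_0$ are at distance less than $\mu$ from $s$. By
(B2), and because block $0$ is the lowest,
\[
 |E_s|\le1+qW+qW(N+\Pi)=(1+o(1))\,qZ .
\]
The claim now follows from (B1).
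\end{proof}

\begin{lemma}[An exact cover forces many queries]
\label{lem:yes}
If an exact cover exists, then $\tfix(I)\ge\frac45qZ$.
\end{lemma}
\begin{proof}
Take the $q$ paths from Lemma~\ref{lem:gap}(ii). For each of these paths $P$ we
construct $Z$ modifications of $G$. Call an index \emph{active} for $P$ if it
is $0$, an arc of $P$, or a label on $P$. In each modification, and for each
active index $i$, we choose arcs
\[
 u_ix_i\in U_i\times X_i,\qquad y_iv_i\in Y_i\times V_i .
\]
All these pairs are arcs of $G$, since $X_i<U_i$ and $V_i<Y_i$. An index other
than $0$ is active for at most one of the $q$ paths. By the table of sizes, we
can therefore make the choices so that the $qZ$ modifications use pairwise
disjoint sets of arcs.

A modification deletes its chosen arcs and inserts the following arcs of
weight $1$:
\begin{itemize}
\item $u_iv_i$ for every active index $i$;
\item $y_0x_0$;
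\item for each active label $\lambda$, whose active arcs are $f_1,\ldots,f_j$ in
the order of block $\lambda$, the arcs
$y_\lambda x_{f_1},\ y_{f_1}x_{f_2},\ \ldots,\ y_{f_j}x_\lambda$.
\end{itemize}
The pairs $u_iv_i$ were excluded from $G$. The other inserted arcs go upward
between vertices that are not ports, so they are absent from $G$ as well. The
result is therefore simple. Each affected list loses one entry and gains one,
and we put the new entry in the position of the old one.

The modified graph contains a path that starts with $s,u_0,v_0,s_D$ and then
follows $P$, passing through $u_e,v_e$ for each arc $e$. All its arcs have
weight $1$, so its length is less than $n$. By Lemma~\ref{lem:coupling}, a good
algorithm running on $I$ reveals one of the deleted arcs with probability at
least $4/5$. Each query reveals at most one arc, and summing over the $qZ$
disjoint sets proves the lemma.
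\end{proof}

For the other direction, call an arc of $G$ \emph{fixed} if it is $st$, is
light, or joins two ports. Call a graph $G'$ on the same vertices
\emph{plausible} if it has the same in- and outdegrees as $G$ and contains all
fixed arcs with their weights. An arc is \emph{new} if it belongs to $G'$ but
not to $G$, and \emph{lost} if it belongs to $G$ but not to $G'$. Weights are
ignored in these last two notions.

\begin{lemma}[New arcs leave a trace]
\label{lem:trace}
Let $G'$ be plausible, and let $e$ be an arc of $D$ with label $\lambda$. If $G'$
has an arc from $U_e$ to $V_e$, then some arc from $U_\lambda$ to a head in block
$\lambda$ is lost.
\end{lemma}
\begin{proof}
In $G$, every arc that leaves a vertex other than a tail is fixed, and so is
every arc that enters a vertex other than a head. Since the degrees agree, all
new and lost arcs go from tails to heads. Every upward arc of $G$ from a tail to
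a head is fixed, so all lost arcs go downward.

Cut the linear order at any point. The sum of outdegree minus indegree over the
vertices above the cut is the same in $G$ and $G'$. Counting only arcs that cross
the cut, we obtain
\begin{equation}
\label{eq:cut}
 \#\{\text{new upward arcs}\}+\#\{\text{lost arcs}\}
 =\#\{\text{new downward arcs}\}.
\end{equation}
The only downward pairs from a tail to a head that are missing from $G$ lie in
$U_i\times V_i$, where $i$ is $0$ or a label. Each such pair lies within one
block. Applying~\eqref{eq:cut} between consecutive blocks shows that no lost arc
joins two different blocks.

Now cut between $U_e$ and $V_e$. By assumption a new upward arc crosses this cut,
so a new downward arc crosses it too. That arc must lie in
$U_\lambda\times V_\lambda$. Its tail has the same outdegree in both graphs, so
it is also the tail of a lost arc. This lost arc stays within block $\lambda$.
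\end{proof}

\begin{lemma}[Without an exact cover, few queries suffice]
\label{lem:no}
If no exact cover exists, then $\tfix(I)=O(n)$.
\end{lemma}
\begin{proof}
Consider the following algorithm, which has $I$ built in. It checks $n,s,t$ and
all $2n$ degrees, and reads every fixed arc at its position in $I$. It then
selects each label $\lambda$ independently with probability $3/W$. For each
selected $\lambda$, it reads the positions that in $I$ hold the arcs from
$U_\lambda$ to the heads of block $\lambda$. If all answers agree with $I$, it
returns $n$. Otherwise it runs BID.

A block contains at most $2N+\Pi$ heads. By~\eqref{eq:sizes}, the expected cost
on $I$ is at most
\[
 2n+(1+\Pi+\Pi^2)+|\Lambda|\cdot\frac3W\cdot W(2N+\Pi)=O(n).
\]

The algorithm can err only on a plausible graph $G'$. Such a graph contains $st$
with weight $n$, so an error requires an $st$-path of length less than $n$. This
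path avoids the groups $X_i$, whose vertices have outdegree $0$, and the groups
$Y_i$, whose vertices have indegree $0$. Every arc leaving a tail enters a head.
For $j\ne i$, every pair in $U_i\times V_j$ is a fixed arc of weight $n$, and $G'$
has no parallel arcs. Hence from $U_i$ the path can continue only to $V_i$. All
its other arcs are light arcs of $G$.

The path thus goes from $s$ through $U_0$ and $V_0$ to $s_D$, and then traces an
$s_Dt_D$-path of $D$, using an arc from $U_e$ to $V_e$ for each arc $e$ on it. By
Lemma~\ref{lem:gap}(iii), these arcs $e$ carry more than $W$ distinct labels. By
Lemma~\ref{lem:trace}, selecting any one of these labels exposes a discrepancy.
The error probability is at most $(1-3/W)^W<0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
If an exact cover exists, Lemmas~\ref{lem:bid-cost} and~\ref{lem:yes} give
$\rho_{\BID}(I)\le5+o(1)\le6$, and $\tfix(I)=\Omega(k^{38}n)$
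by~\eqref{eq:sizes}. If none exists, Lemmas~\ref{lem:bid-cost} and~\ref{lem:no}
give $\tfix(I)=O(n)$ and $\rho_{\BID}(I)=\Omega(k^{38})$. Since $2240/60<38$, we
have $n^{1/60}=o(k^{38})$, and both claims follow.
\end{proof}

The large ratio occurs on the negative instances of \textsc{Exact Cover}. So
unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size,
efficiently checkable proofs can establish $\rho_{\BID}>6$ for all inputs with
$\rho_{\BID}\ge n^{1/60}$.

\section{Lower Bounds on the Ratio of Every Algorithm}
\label{sec:dense}

The fast competitors above know the graph in advance. We now show that no single
algorithm can reproduce such speedups, even when the competitors know neither the
identifiers nor the list orders. We use a family of graphs with a common degree
sequence. The degrees prove that at most one arc joins an out-neighbor of $s$ to
an in-neighbor of $t$, but they say nothing about which arc this is.

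\begin{theorem}[Order-oblivious lower bound at every density]
\label{thm:dense}
Let $r\ge1$ and $n\ge8r+10$. There is a family of directed simple positive-weight
graphs with $n$ vertices, $\Theta(r^2)$ arcs, and $\Delta=3r+3$ such that:
\begin{enumerate}
\item[(i)] every graph $G$ in the family has $\tobl(G)\le3n$;
\item[(ii)] for every good algorithm $A$, some graph in the family has
$\mathbb E\,T_A(I_{\rm obl})\ge\frac25r^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

Take $r$ to be a small constant multiple of $\sqrt m$, or of $\Delta$, and combine
the theorem with the upper bounds of~\cite[Theorems~8.1 and~8.2]{BJTWY}. The best
worst-case order-oblivious ratio on directed simple graphs is then
\[
 \Theta(\lceil m/n\rceil)\ \text{ for at most $m$ arcs},\qquad
 \Theta(\lceil\Delta^2/n\rceil)\ \text{ for degrees at most $\Delta$},
\]
for all $1\le m\le n(n-1)$ and $1\le\Delta\le n-1$. BID attains both bounds.

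In the \emph{local-discovery} model of~\cite{Pozar}, an algorithm is not told $n$
and may query only $s$, $t$, and vertices returned by earlier queries. It must be
correct on graphs of every size. We extend this model by a unit-cost query that
returns a uniformly random vertex.

\begin{corollary}[Local discovery with vertex sampling]
\label{cor:sampling}
In the extended model, for every good algorithm $A$ and every $n=8r+10$ with
$r\ge1$, there is a directed simple positive-weight graph with $n$ vertices on
which $A$ makes $\Omega(n^2)$ expected queries under a random representation,
while another good algorithm makes $O(n)$ queries under every representation.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

\section{Further Regimes and Open Problems}
\label{sec:open}

Table~\ref{tab:summary} lists what our results say about individual inputs.

\begin{table}[ht]
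\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\hline
\textbf{Model (reference)} & \textbf{Graphs} & \textbf{Instance complexity}\\
\hline
Shuffled lists (Thm.~\ref{thm:flow}) & all & $\Theta(\Phi)$\\
Order-oblivious (Cor.~\ref{cor:oblivious}) & distinct weights &
 $\Omega(\Phi)$ and $O(\Phi+n)$\\
Order-oblivious (Cor.~\ref{cor:oblivious}) & distinct weights, $\Delta\le n/2$ &
 $\Theta(\Phi)$\\
Order-dependent (Thm.~\ref{thm:hardness}) & weights in $\{1,n\}$ &
 NP-hard within $n^{1/60}$\\
\hline
\end{tabular}
\caption{Instance complexity of the shortest $st$-path problem on directed simple
graphs with positive weights and degree queries.}
\label{tab:summary}
\end{table}

Two questions about directed graphs remain. First, for fixed lists the cost of BID
approximates $\tfix$ within a factor $O(\lceil m/n\rceil)=O(n)$, whereas
Theorem~\ref{thm:hardness} excludes only $n^{1/60}$. We do not know the best
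exponent achievable in polynomial time. Second, we have not characterized $\tobl$
for graphs with repeated weights or with degrees close to $n$. On such graphs a
competitor may have to pay for locating the vertices whose lists it wants to read,
and $\Phi$ does not account for this cost.

\section{Conclusion}

On directed simple graphs, the cost of verifying a distance is governed by
alternating walks of present and missing arcs. When the lists are shuffled and the
identifiers are fixed, these walks combine into one length-bounded flow, which
determines the instance complexity of every graph up to a constant factor. When a
competitor can address individual arcs, the same walks encode an NP-hard problem.
Unless $\mathrm P=\mathrm{NP}$, no efficient criterion then separates the inputs on
which bidirectional Dijkstra is within a constant factor of optimal from those on
which it loses a factor $n^{1/60}$.

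\appendix

\section{Additional Proofs for Shuffled Lists}

\subsection{Proof of Lemma~\ref{lem:entry}}
\label{app:entry}
\begin{proof}
Let $g=\deg L$, and let $K$ be the number of distinct occupied positions of $L$
that are read, so that $\mathbb EK\le Q_L$. Answers concerning other lists do not
depend on the order of $L$. Hence, as long as the specified entry has not been read
in $L$, its position is conditionally uniform among the unread positions.

For $j\le\lceil g/2\rceil$, the probability of finding it at the $j$th distinct
position read is therefore at most
\[
 \frac{\Pr[K\ge j]}{g-j+1}\le\frac{2\Pr[K\ge j]}{g+1}.
\]
These probabilities sum to at most $2Q_L/(g+1)$. Finding the entry later requires
$K\ge\lceil g/2\rceil+1$. By Markov's inequality, this also has probability at most
$2Q_L/(g+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compute}}
\label{app:compute}
\begin{proof}
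Truncating the values of a cover at $1$ preserves feasibility, so we work in
$[0,1]^{4n}$. Given a point $p$, round each coordinate down to a multiple of
$1/(8n)$, obtaining $\check p$. We can decide in polynomial time whether some short
path has $\check p(P)<1/2$, and find one if so. To do this, compute shortest paths
in the product of $\Net(G)$ with a counter in $\{0,\ldots,4n-1\}$ that records $8n$
times the accumulated value of $\check p$. If such a path exists, then
$p(P)\le\check p(P)+1/2<1$, and we have a violated constraint. If none exists, then
$2p$ is a cover.

For $B=1,2,4,\ldots$, run the ellipsoid method~\cite{GLS} on the polytope of covers
in $[0,1]^{4n}$ of cost at most $B$. At a point that satisfies the box and cost
constraints, apply the test above, and stop if it reports that $2p$ is a cover. In
polynomial time each run either stops in this way or proves that the polytope is
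empty. The latter is impossible when $B\ge\Phi(G)$. Since
$1\le\Phi(G)\le\sum_zc(z)=O(n^2)$, we stop after $O(\log n)$ runs with
$B\le2\Phi(G)$, and the cover $2p$ has cost at most $4\Phi(G)$. The remaining claims
follow from Theorem~\ref{thm:flow} and the algorithm in its proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reservoir}}
\label{app:reservoir}
\begin{proof}
Let $p$ be a cover of cost $\Phi=\Phi(G)$. We have
\[
 \sum_{ab\in E}\bigl(p(a^+)+p(b^-)\bigr)=\sum_L p(L)\deg L\le\Phi .
\]
So there are arcs $ux\in E_s$ and $yv\in E_t$ with
\[
 p(u^+)+p(x^-)\le\Phi/|E_s|,\qquad p(y^+)+p(v^-)\le\Phi/|E_t| .
\]
Put $\bar p(L)=p(L)+p(L^\circ)$, so that $\sum_L\bar p(L)\le\Phi$. At least
$n-\Delta$ vertices $a$ satisfy $ax\notin E$, and at least $n-\Delta$ vertices $b$
satisfy $yb\notin E$, where we allow $a=x$ and $b=y$. Averaging separately over
out-lists and in-lists, we can choose such $a$ and $b$ with
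$\bar p(a^+)+\bar p(b^-)\le\Phi/(n-\Delta)$.

Follow a shortest path of $G$ from $s$ to $u$, then the walk
\[
 u,\ u^+,\ x^-,\ a^+,\ (a^+)^\circ,\ (b^-)^\circ,\ b^-,\ y^+,\ v^-,\ v,
\]
and then a shortest path from $v$ to $t$. If $a=x$, the step from $x^-$ to $a^+$
passes through the vertex $x$. The case $b=y$ is handled in the same way. By (B2),
the whole walk has length less than $\mu$, so it contains a short path. The values
of $p$ on its checkpoints thus sum to at least $1$, which gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:oblivious}}
\label{app:oblivious}
\begin{proof}
The lower bound follows from $\tshuf(G)\le\tobl(G)$.

For the upper bound, query the first entry of both lists of every nonterminal
vertex $z$ of the input. If the out-entry has the weight of an arc $uv$ of $G$,
rename $z$ as $u$. Otherwise, if the in-entry has the weight of an arc $uv$ of $G$,
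rename $z$ as $v$. Assign the vertices with two empty lists arbitrarily to distinct
isolated nonterminal vertices of $G$. If this does not produce a bijection between
the nonterminal vertices of the input and those of $G$, run BID. Otherwise run the
algorithm of Theorem~\ref{thm:flow} on the renamed input.

Renaming preserves the $st$-distance, so this algorithm is good. On any
representation of $G$, the renamed graph is $G$ itself, because the weights are
distinct. Hence $\tobl(G)\le3\Phi+2n$, where $\Phi=\Phi(G)$.

Now let $\Delta\le n/2$. If $\Phi\ge n/4$, the last bound is at most $11\Phi$. If
$\Phi<n/4$, then $1/(n-\Delta)<1/(2\Phi)$. Lemma~\ref{lem:reservoir} then gives
$\min\{|E_s|,|E_t|\}\le4\Phi$ for every representation, and this is trivially true
if one of the sets is empty. By (B1), $T_{\BID}\le16\Phi+4\le20\Phi$.
\end{proof}

\section{Additional Proofs for Fixed Lists}

\subsection{Proof of Lemma~\ref{lem:gap}}
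\label{app:gap}
\begin{proof}
Over the field $\F=\F_q$, define the polynomials
\[
 g_j(\xi)=\sum_{i\in J_j}\xi^i\quad(1\le j\le k),\qquad
 g(\xi)=\sum_{i\in J}\xi^i .
\]
They have degree less than $k$. Since $q>k$, a vector $\gamma\in\{0,1\}^k$
describes an exact cover if and only if $\sum_j\gamma_jg_j=g$ in $\F[\xi]$.

\emph{Construction.}
Let $\Lambda=\{1,\ldots,k\}\times\F\times\F$. For each $(\alpha,x,x')\in\F^3$ we
build a gadget with vertices $(j,y,y')$, where $0\le j\le k$ and $y,y'\in\F$. Its
entrance is $(0,\alpha,\alpha)$, and its exit is
$(k,\alpha+g(x),\alpha+g(x'))$. For all $1\le j\le k$, $y,y'\in\F$, and
$\beta\in\{0,1\}$, put
\[
 z=y+\beta g_j(x),\qquad z'=y'+\beta g_j(x'),
\]
and join $(j-1,y,y')$ to $(j,z,z')$ by a path of two arcs through a new vertex.
Label these two arcs $(j,x,z)$ and $(j,x',z')$.

For each $\alpha$, connect its $q^2$ gadgets in series by identifying each exit with
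the next entrance. Then identify the first entrances of these $q$ chains to form
$s_D$, and their last exits to form $t_D$. A label $(j,x,z)$ occurs on the first arc
of a two-arc path once for each choice of $(\alpha,x',z',\beta)$, and equally often
on a second arc. It therefore occurs on $4q^3$ arcs. The other parts of (i) are
immediate.

An $s_Dt_D$-path lies in one chain $\alpha$. In each gadget $(\alpha,x,x')$ it chooses
a vector $\gamma\in\{0,1\}^k$. Put $f_j=\alpha+\sum_{i\le j}\gamma_ig_i$. Within this
gadget the path carries the labels $(j,x,f_j(x))$ and $(j,x',f_j(x'))$ for
$1\le j\le k$. It reaches the exit if and only if $f_k$ agrees with $\alpha+g$ at both
$x$ and $x'$.

\emph{Proof of (ii).}
Use the same exact cover $\gamma$ in every gadget. The resulting path in chain
$\alpha$ carries the labels $\bigl(j,x,\alpha+\sum_{i\le j}\gamma_ig_i(x)\bigr)$. For
different values of $\alpha$ these sets are disjoint.

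\emph{Proof of (iii).}
Suppose that there is no exact cover and that some $s_Dt_D$-path $P$, in chain
$\alpha$, carries at most $W$ labels. Put $h=k^{80}$ and $R=k^{79}$, so that $Rk=h$ and
$W=Rh/2$. Call a polynomial $f$ of degree less than $k$ \emph{$j$-rich} if the label
$(j,x,f(x))$ occurs on $P$ for at least $h$ values of $x$.

For each $j$ there are fewer than $R$ polynomials that are $j$-rich. Indeed, two distinct
polynomials agree at fewer than $k$ points. So $R$ such polynomials would account for at
least
\[
 Rh-\binom R2k>\frac{Rh}2=W
\]
distinct labels on $P$.

We now count the pairs $(x,x')\in\F^2$ according to the sequence
$f_0=\alpha,f_1,\ldots,f_k$ that $P$ chooses in their gadget.

Suppose first that $f_j$ fails to be $j$-rich for some $j\ge1$, and take the least such
$j$. Then $f_{j-1}$ is $(j-1)$-rich, or else $j=1$ and $f_0=\alpha$. Since
$f_j\in\{f_{j-1},f_{j-1}+g_j\}$, there are at most $2R$ possibilities for $f_j$. Both
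$(j,x,f_j(x))$ and $(j,x',f_j(x'))$ occur on $P$, so each possibility accounts for fewer
than $h^2$ pairs. Summed over $j$, this case covers at most $2kRh^2$ pairs.

Otherwise $f_k$ is $k$-rich, which leaves fewer than $R$ possibilities. As there is no
exact cover, $f_k-\alpha-g$ is a nonzero polynomial, and it vanishes at $x$ and $x'$. This
case covers at most $Rk^2$ pairs.

Altogether,
\[
 q^2\le2kRh^2+Rk^2=2k^{240}+k^{81}<4k^{240},
\]
contradicting the choice of $q$.
\end{proof}

\section{Additional Constructions}

\subsection{Proof of Theorem~\ref{thm:dense}}
\label{app:dense}
\begin{proof}
Take disjoint sets $B_s,B_t$ of size $2r+1$ and $X,Y$ of size $2r+3$, the terminals $s,t$,
and $n-8r-10$ isolated vertices.

A \emph{left half} is a pair $(u,M)$ with $u\in B_s$ and $M\subseteq B_s\times X$, such that
in $M$ the vertex $u$ and all vertices of $X$ have degree $r$, while all other vertices of
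$B_s$ have degree $r+1$. Left halves exist: go around $B_s$ cyclically, giving each vertex of
$X$ the next $r$ vertices as its neighbors, and note that
\begin{equation}
\label{eq:half}
 r(2r+3)=(r+1)(2r+1)-1 .
\end{equation}
A \emph{right half} $(v,M')$, with $v\in B_t$ and $M'\subseteq Y\times B_t$, is defined
symmetrically.

Each pair of halves defines one graph of the family. Its arcs are those of $M$ and $M'$, the
arc $uv$, and all arcs from $s$ to $B_s$, from $B_t$ to $t$, and from $Y$ to $X$. The arcs
leaving $s$ have the distinct weights $1,\ldots,2r+1$, assigned in the same way throughout the
family. All other arcs have weight $1$. The only $st$-path is $s,u,v,t$, and its length
determines $u$. There are $\Theta(r^2)$ arcs. The degrees do not depend on the halves. In
particular, vertices of $B_s$ have outdegree $r+1$, and vertices of $X$ have indegree
$3r+3=\Delta$.

\emph{Proof of (i).}
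The competitor for $G$ knows the weight $\ell(su)$. It queries all degrees and reads the lists
$s^+$ and $t^-$, whose neighbors it takes as $B_s$ and $B_t$. Among the remaining nonterminal
vertices, it takes $X$ to be those of positive indegree and $Y$ those of positive outdegree.
It checks that $\{s\},\{t\},B_s,B_t,X,Y$ are disjoint, and that each set has the same size and
the same in- and outdegrees as in $G$.

If these checks pass, then every arc outside $s^+$ and $t^-$ goes from $B_s\cup Y$ to
$B_t\cup X$. Because the input is simple, a vertex of $X$ receives at most $2r+3$ arcs from
$Y$, and hence at least $r$ arcs from $B_s$. By~\eqref{eq:half}, at most one arc goes from
$B_s$ to $B_t$.

The competitor now reads the out-list of a vertex of $B_s$ whose arc from $s$ has weight
$\ell(su)$. If this list contains an arc into $B_t$, then it has found the only $st$-path, and
it returns the length of that path. If any step fails, it runs BID. This algorithm never errs.
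On every representation of $G$ it makes $2n+2(2r+1)+(r+1)\le3n$ queries.

\emph{Proof of (ii).}
As noted in Section~\ref{sec:prelim}, we may let $A$ permute the identifiers itself and regard
them as fixed. Let $I$ be the random input given by independent uniform halves and uniform
list orders. It suffices to show that $\mathbb E\,T_A(I)\ge\frac25r^2$.

A \emph{left pivot} of $I$ is an arc $u'x\in M$ with $ux\notin M$. There are $r+3$ choices of
$x$ and then $r$ choices of $u'$, so $I$ has exactly $r(r+3)$ left pivots. A \emph{right pivot}
is an arc $yv'\in M'$ with $yv\notin M'$, and there are again $r(r+3)$ of them. Choose one pivot
of each kind uniformly at random. Obtain $I'$ from $I$ by making the following six replacements
in place.
\[
\begin{array}{l|cccccc}
 \text{list} & u^+ & (u')^+ & x^- & v^- & (v')^- & y^+\\ \hline
 \text{arc in }I & uv & u'x & u'x & uv & yv' & yv'\\
 \text{arc in }I' & ux & u'v' & ux & yv & u'v' & yv
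\end{array}
\]
Then $I'$ represents a graph of the family, whose $st$-path is $s,u',v',t$. Since $u'\ne u$, the
two distances differ.

The arcs $ux$ and $yv$ are pivots of $I'$, and we regard them as its chosen pivots. Applying the
same operation to them restores $I$ and its chosen pivots. The operation is thus an involution on
the set of inputs with chosen pivots. Every input has the same number of pivots, so our
distribution on this set is uniform. Hence $I'$ with its chosen pivots has the same distribution
as $I$ with its chosen pivots.

Run $A$ on $I$ and $I'$ with the same coins. By Lemma~\ref{lem:coupling}, with probability at least
$4/5$ both runs query one and the same of the six changed positions. Each of these positions holds a
chosen pivot in at least one of the two inputs. By symmetry, the run on $I$ reveals a chosen pivot of
$I$ with probability at least $2/5$.

On the other hand, that run is determined by $I$ and the coins. Given these, each of its queries
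reveals a chosen pivot with probability at most $1/(r(r+3))$, since no arc is both a left and a right
pivot. Therefore $\mathbb E\,T_A(I)\ge\frac25r(r+3)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sampling}}
\label{app:sampling}
\begin{proof}
Use the family of Theorem~\ref{thm:dense} with $n=8r+10$, so that there are no isolated vertices. A
good algorithm in the extended model can be simulated in the standard model at no greater cost,
because the simulator can draw the samples itself. Part (ii) of the theorem therefore gives a graph
$G$ on which $A$ makes $\Omega(n^2)$ expected queries.

The competitor for $G$ has the number $n=8r+10$ built in. It discovers $B_s$ and $B_t$ from the lists
$s^+$ and $t^-$. The out-list of any vertex of $B_s$ contains a vertex of $X$. The in-list of that
vertex reveals $Y$, and the out-list of any vertex of $Y$ reveals $X$. On $G$, these $O(n)$ queries
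discover exactly $n$ vertices. If they do not do so on the actual input, the competitor runs BID.

Otherwise it draws $3(n+1)$ samples, and it runs BID if one of them is a new vertex. If none is new, it
applies the algorithm from part (i), treating the discovered vertices as the whole vertex set. That
algorithm never errs when the input has no further vertices. When there are further vertices, each
sample is new with probability at least $1/(n+1)$, so all samples miss them with probability at most
$e^{-3}<0.1$. The competitor is therefore good, and it makes $O(n)$ queries on every representation
of $G$.
\end{proof}

\end{document}
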